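# Reward-Weighted Noise for Oracle-Efficient Learning in Sparse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a good policy from bandit feedback when rewards are sparse, a problem that includes bandit multiclass classification. Its optimal sample complexity was recently found, but the algorithms that attain it work with the entire policy class. We show that an empirical risk minimization (ERM) oracle suffices. Suppose the learner picks $m$ of $K$ actions per round, reward vectors have $\ell_1$-norm at most $s$, and there are $N$ policies. Our algorithm finds an $\varepsilon$-optimal policy with $\tilde O(K/m)$ oracle calls and

$$\tilde O\left(\Big(\frac{s+\min(s,m)^2}{\varepsilon^2}+\frac{K}{m\varepsilon}\Big)\log N\right)$$

rounds, and we prove a matching lower bound up to logarithms. For $m=1$, this removes the additive $K^7$ or $K^9$ of earlier efficient algorithms. For larger $m$, it also improves the best bound known without computational constraints. The method treats exploration as noise injection and measures the noise by the magnitude of the observed reward.

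## 1 Introduction

In bandit multiclass classification, a learner guesses one of $K$ labels and is told only whether the guess was right. Uniform guessing needs about $K/\varepsilon^2$ rounds to reach accuracy $\varepsilon$. Erez et al. (2024) asked what the optimal number of rounds is, and whether it can be attained in polynomial time whenever ERM can. Erez et al. (2026) answered the first question: the rate is $1/\varepsilon^2+K/\varepsilon$, up to logarithms.

However, the second question has been answered only for extremely small $\varepsilon$, because the best oracle-efficient bound is $1/\varepsilon^2+K^7$. At $\varepsilon=1/K$, for example, the optimal rate is $K^2$, while no efficient guarantee improves on the $K^3$ of uniform guessing. This work closes the gap, using a reward-weighted penalty like the one that Ziyin, Minami and Imajo (2021) proposed for portfolio construction. Our contributions are (1) an oracle-efficient algorithm with the optimal rate, up to logarithms, at every accuracy and sparsity, and (2) the optimal rate for the semi-bandit problem, in which $m$ actions are played at once. **Organization**: Section 2 reviews earlier work; Section 3 defines the problem; Section 4 states the results; Section 5 gives the algorithm; the appendix contains all proofs.

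## 2 Related Works

**Sparse contextual bandits.** Dudík et al. (2011) and Agarwal et al. (2014) use an ERM oracle to find an exploration distribution under which every policy is estimated with variance $O(K)$. Erez et al. (2024) reduce this variance to a constant for classification by minimizing a reward-weighted log-barrier. Erez and Koren (2025) extend the method to sparse semi-bandits. Both need an accurate minimizer, which causes the large powers of $K$.

The closest work is Erez et al. (2026). One of their algorithms solves min–max problems, and the other runs multiplicative weights over all policies, in time linear in $N$. Table 1 compares the bounds.

| Work | Setting | Rounds | Oracle-efficient |
|---|---|---|---|
| Erez et al. (2024) | classification | $1/\varepsilon^2+K^9$ | yes |
| Erez and Koren (2025) | classification | $1/\varepsilon^2+K^7$ | yes |
| Erez and Koren (2025) | all $s,m$ | $sm/\varepsilon^2+\mathrm{poly}(\kappa)$ | yes |
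| Erez et al. (2026) | all $s,m$ | $s\beta/\varepsilon^2+\kappa\beta/\varepsilon$ | no |
| **This work** | all $s,m$ | $(s+\beta^2)/\varepsilon^2+\kappa/\varepsilon$ | **yes** |

*Table 1. Here $\kappa=K/m$ and $\beta=\min(s,m)$. Logarithmic factors, including $\log N$, are omitted.*

**Noise injection.** Ziyin et al. (2021) add to each observed return $r$ an independent noise with variance proportional to $|r|$. They choose its strength point by point and show that it acts as an $|r|$-weighted penalty on the model output. Our penalty shares this weighting, but we use none of their formal results. In a bandit problem the noise comes from exploration, and the penalty is closely related to the variance criteria of Erez et al. What is new here is how the penalty is controlled with few samples and oracle calls, and how independent noise improves the semi-bandit rate.

**Other tools.** Our harmonic potential is that of proportional approval voting, and our first pass adapts the local search of Aziz et al. (2018). A harmonic sum also appears in the analysis of Erez et al. (2026). Making geometric progress on successive samples is in the spirit of sample-and-prune (Kumar et al., 2013) and iterative localization (Feldman et al., 2020). Lemma 2 is a standard offset symmetrization (see Liang et al., 2015).

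## 3 Background: Sparse Contextual Semi-Bandits

A *slate* is a subset of $[K]$ of size $m$, and a *policy* maps contexts to slates. In each round, a context $x$ and a reward vector $r\in[-1,1]^K$ are drawn from a fixed unknown distribution, independently of the past. The learner sees $x$, plays any slate, and observes $r_j$ for each $j$ in it. We assume $\|r\|_1\le s$ almost surely, for a known $s\in[1,K]$. Classification corresponds to $m=s=1$. Throughout,

$$\kappa=K/m,\qquad \beta=\min(s,m).$$

The utility of a policy is $U(\pi)=\mathbb E\sum_{j\in\pi(x)}r_j$. Given a class $\Pi$ and $\varepsilon,\delta\in(0,1)$, a learner is *$(\varepsilon,\delta)$-PAC* if, for every such distribution, its output satisfies $U(\hat\pi)\ge\sup_{\pi\in\Pi}U(\pi)-\varepsilon$ with probability at least $1-\delta$. Until Section 4.5, we assume $|\Pi|\le N$ with $N\ge2$.

The *ERM oracle* takes contexts $x_t$ and vectors $w_t\in\mathbb R^K$, and returns a maximizer of $\sum_t\sum_{j\in\pi(x_t)}w_{t,j}$ over $\Pi$. A learner is *oracle-efficient* if its running time is polynomial in $K$, $1/\varepsilon$ and $\log(N/\delta)$, counting each oracle call and each evaluation of a returned policy as one step.

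## 4 Exploration as Noise Injection

### 4.1 The Noise and Its Equivalent Regularization

A *design* gives each context positive numbers $p_1(x),\dots,p_K(x)$ that sum to $m$. To play it, draw $I_1,\dots,I_m$ independently with $\Pr(I_i=j)=p_j(x)/m$, and play any slate containing these actions. Record

$$\tilde r_j=\frac{r_j}{p_j(x)}\,\#\{i:I_i=j\}.$$

Thus $\tilde r_j$ is $r_j$ plus a centered noise of variance at most $|r_j|/p_j(x)$. Choosing a design amounts to choosing the noise strength $1/p_j(x)$ at every point. The corresponding penalty is

$$V_p(\pi)=\mathbb E\sum_{j\in\pi(x)}\frac{|r_j|}{p_j(x)}.$$

**Proposition 1** (Risk of the noisified reward). *The variable $\sum_{j\in\pi(x)}\tilde r_j$ has mean $U(\pi)$ and variance at most $\beta^2+V_p(\pi)$.*

The proof is in Section A.1. Independence matters here. If the whole slate is drawn from a mixture of policies, the noises on its actions can be perfectly correlated, and their contribution can be $\beta$ times larger.

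### 4.2 Reward-Blind Noise

The simplest designs choose the strengths without looking at the rewards. An elementary argument shows that they cannot exploit sparsity (proof in Section A.2).

**Proposition 2** (Cost of reward-blind exploration). *Let $m=s=1$, $K\ge2$ and $\varepsilon\le1/64$, and let $\Pi$ be the $K$ constant policies. An $(\varepsilon,1/8)$-PAC learner whose actions do not depend on the observed rewards needs at least $K/(31\varepsilon^2)$ rounds.*

### 4.3 Reward-Weighted Noise

We therefore fit the strengths to the measure

$$\nu(f)=\mathbb E\sum_{j=1}^K|r_j|\,f(x,j),$$

whose total mass is at most $s$. For a list $S$ of policies, with repetitions allowed, let $c_S(x,j)$ count the members with $j\in\pi(x)$. Since $\sum_jc_S(x,j)=m|S|$, the formula

$$p^S_j(x)=\frac{1+c_S(x,j)}{\kappa+|S|} \tag{1}$$

defines a design. The next proposition is the main technical step (proof in Section A.4).

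**Proposition 3** (Risk under a fitted design). *Let $\theta=\max(\varepsilon,s/\kappa)$. The procedure of Section 5.1 uses $O\big(\kappa\varepsilon^{-1}\log^4(2\kappa)\log(\kappa N/\delta)\big)$ rounds and $O(\kappa\log(2\kappa))$ oracle calls. With probability at least $1-\delta/2$, it returns a list $S$ such that*

$$|S|\le4\kappa\qquad\text{and}\qquad V_{p^S}(\pi)\le20\kappa\theta\quad\text{for all }\pi\in\Pi.$$

Playing this design and calling the oracle once more gives the main theorem (proof in Section A.5).

**Theorem 1.** *The algorithm of Section 5 is $(\varepsilon,\delta)$-PAC and oracle-efficient, and its output belongs to $\Pi$. It makes $O(\kappa\log(2\kappa))$ oracle calls and uses*

$$O\left(\frac{s+\beta^2}{\varepsilon^2}\log\frac N\delta+\frac{\kappa\log^4(2\kappa)}{\varepsilon}\log\frac{\kappa N}{\delta}\right)$$

*rounds, in $O(\log(2\kappa))$ non-adaptive batches. All implied constants are absolute.*

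For $m>1$, the statistical gain over Erez et al. (2026) can be polynomial. The $1/\varepsilon$ term is smaller by a factor of $\beta$. When $s=K$ and $m=\sqrt K$, the leading term falls from $K^{3/2}/\varepsilon^2$ to $K/\varepsilon^2$.

### 4.4 Optimality

Each term of Theorem 1 is necessary, up to logarithms (proof in Section A.6).

**Theorem 2.** *Let $K\ge2m$, $1\le s\le K$, $\varepsilon\le1/64$ and $N\ge\kappa$. There is a class of at most $N$ policies for which every $(\varepsilon,1/8)$-PAC learner needs*

$$\Omega\left(\frac{\beta^2}{\varepsilon^2}\log N+\Big(\frac{s}{\varepsilon^2}+\frac\kappa\varepsilon\Big)\frac{\log N}{\log\kappa}\right)$$

*rounds. This holds even if rewards are nonnegative, computation is unlimited, and the output may lie outside the class.*

For $m=1$, a lower bound that is tight up to logarithms is due to Erez et al. (2026).

### 4.5 General Policy Classes

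The proof of Theorem 1 uses $N$ only to bound the number of restrictions of $\Pi$ to $2n$ contexts, where $n$ is a batch size. It therefore covers infinite classes, which we take to be countable to avoid measurability issues.

Let $m=1$, and let $\Pi$ have Natarajan dimension $D\ge1$. Then $\Pi$ has at most $(nK^2)^D$ restrictions to any $n$ contexts (Natarajan, 1989). Our batch sizes are at most $\mathrm{poly}(K/\varepsilon)\log(N/\delta)$, so the choice $\log N=CD\log\big(2KD\log(e/\delta)/\varepsilon\big)$ is valid for a large absolute constant $C$. The same algorithm then uses $O(K\log(2K))$ oracle calls and

$$\tilde O\Big(\big(s/\varepsilon^2+K/\varepsilon\big)\big(D+\log(1/\delta)\big)\Big)$$

rounds.

## 5 Algorithms

Let $H(c)=1+\frac12+\dots+\frac1c$, with $H(0)=0$, and write $A+B$ for the concatenation of lists. The *gain* of $B$ given $A$ is

$$G(B\mid A)=\nu\big(H(c_A+c_B)-H(c_A)\big).$$

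For a single policy, the gain is a multiple of the penalty:

$$G(\pi\mid A)=\nu\left(\frac{\mathbf 1\{j\in\pi(x)\}}{1+c_A(x,j)}\right)=\frac{V_{p^A}(\pi)}{\kappa+|A|}. \tag{2}$$

This expression is linear in the output of $\pi$. One oracle call therefore finds the policy with the largest empirical penalty.

### 5.1 Fitting the Noise Strength

With $\theta=\max(\varepsilon,s/\kappa)$, we have $1\le s/\theta\le\kappa$. Set

$$J=\lfloor2s/\theta\rfloor+1,\qquad R=\lceil\log_2J\rceil,\qquad \eta=\frac1{16R},\qquad \tau_k=\Big(2+\frac kR\Big)\theta,$$

$$\Lambda_1=\log\frac{8N(R+1)(J+1)^2}{\delta},\qquad n_1=\left\lceil\frac{5(\kappa+s)H(J)\Lambda_1}{\eta^2\theta}\right\rceil.$$

The procedure has passes $k=0,\dots,R$. Pass $k$ plays the uniform design $p_j\equiv1/\kappa$ for $n_1$ fresh rounds and forms

$$\hat\nu_k(f)=\frac1{n_1}\sum_{t,j}|\tilde r_{t,j}|\,f(x_t,j).$$

Let $\hat G_k$ be the gain computed with $\hat\nu_k$ in place of $\nu$. The pass builds a list $A_k$, starting from the empty list, and sets $S_k=S_{k-1}+A_k$, where $S_{-1}=\emptyset$.

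- **Pass 0.** Abort if $\hat\nu_0(1)>2s$. Otherwise repeat the following step. If some $\pi\in A_0$ has $\hat G_0(\pi\mid A_0-\pi)<\theta$, delete one copy of it. If there is none, call the oracle to maximize $\hat G_0(\pi\mid A_0)$. Insert the maximizer if its gain exceeds $\tau_0$, and end the pass otherwise.
- **Pass $k\ge1$.** Repeatedly call the oracle to maximize $\hat G_k(\pi\mid S_{k-1}+A_k)$. Insert the maximizer if its gain exceeds $\tau_k$, and end the pass otherwise. Abort if $|A_k|$ ever exceeds $|A_{k-1}|/2$.

The output is $S=S_R$. After an abort, the learner returns an arbitrary member of $\Pi$.

One batch is too small to rule out overfitting by a long list. However, the total penalty that a list can hide by overfitting is at most a small multiple of its length. With a slightly higher threshold, this hidden penalty can pay for only half as many insertions in the next pass. The last pass inserts nothing, so it certifies the design on data that played no part in building it.

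### 5.2 Training on the Noisified Rewards

Let $\Lambda_2=\log(10N/\delta)$. Play the design $p^S$ for

$$n_2=\left\lceil3200(\kappa\theta+\beta^2)\Lambda_2/\varepsilon^2\right\rceil$$

fresh rounds. Use one oracle call to return a maximizer of $\hat U(\pi)=\frac1{n_2}\sum_t\sum_{j\in\pi(x_t)}\tilde r_{t,j}$.

## 6 Outlook

We have shown that access to the policy class through an ERM oracle costs at most logarithmic factors in the sample complexity of sparse contextual bandits and semi-bandits.

The results have three limitations. The factor $\log^4(2\kappa)$ is probably not optimal. The independent draws require every slate to be playable, so constrained slates such as paths are not covered. Finally, the constants are not optimized, and we report no experiments.

## A Proofs

### A.1 Proof for the Noisified Reward

We first record an exponential form of the variance bound.

**Lemma 1.** *Fix a context, a design $p$, and $a\in\mathbb R^K$ with $|a_j|/p_j\le L$ for all $j$. Then $Y=\sum_{i=1}^ma_{I_i}/p_{I_i}$ has mean $\sum_ja_j$ and variance at most $v=\sum_ja_j^2/p_j$. For $|\lambda|\le1/L$,*

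$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2v}.$$

*Proof.* The $m$ summands are independent. Each has mean $m^{-1}\sum_ja_j$ and second moment $v/m$, which gives the first claim. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{\lambda Y}\le\Big(1+\frac{\lambda\mathbb EY+\lambda^2v}{m}\Big)^m\le e^{\lambda\mathbb EY+\lambda^2v}.\qquad\square$$

*Proof of Proposition 1.* Condition on $(x,r)$ and take $a_j=r_j\mathbf 1\{j\in\pi(x)\}$. The conditional mean is $\sum_{j\in\pi(x)}r_j\in[-\beta,\beta]$. The conditional variance is at most $\sum_{j\in\pi(x)}|r_j|/p_j$. The law of total variance gives the result. $\square$

### A.2 Proof for Reward-Blind Noise

Use a single context and $n$ rounds. The expected number of plays of each action does not depend on the instance. Hence some two actions $a,b$ are together played at most $2n/K$ times in expectation.

Consider the two instances in which the correct label is $a$ with probability $\frac12\pm\varepsilon$, and is $b$ otherwise. Each has exactly one $\varepsilon$-optimal action, and these actions differ. The two laws of the interaction thus have total variation distance at least $3/4$. By Pinsker's inequality, their Kullback–Leibler (KL) divergence is at least $9/8$.

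Since KL is at most the $\chi^2$ divergence, a play of $a$ or $b$ contributes at most $4\varepsilon^2/(\frac14-\varepsilon^2)\le17\varepsilon^2$. Other plays contribute nothing. So $9/8\le34n\varepsilon^2/K$, which gives $n\ge K/(31\varepsilon^2)$. $\square$

### A.3 Uniform Deviation Bounds

**Lemma 2.** *Let $P_n$ be the empirical law of $n$ independent draws from $P$. Let $\mathcal G$ be a countable class of $[0,L]$-valued functions with at most $M$ restrictions to any $2n$ points. For $\alpha>0$ and either choice of sign, with probability at least $1-\delta'$,*

$$\pm(Pg-P_ng)\le\alpha(Pg+P_ng)+\frac{L\log(M/\delta')}{2\alpha n}\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Let $W=\sup_g[\pm(Pg-P_ng)-\alpha(Pg+P_ng)]$ and $\lambda=2\alpha/L$. Write $g_i$ and $g_i'$ for the values of $g$ on the sample and on an independent copy. Jensen's inequality and random swaps of the pairs give

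$$\mathbb Ee^{\lambda nW}\le\mathbb E\sup_g\exp\Big(\lambda\sum_i\big[\sigma_i(g_i'-g_i)-\alpha(g_i+g_i')\big]\Big),$$

where the $\sigma_i$ are independent uniform signs.

Condition on both samples and bound the supremum by a sum over at most $M$ restrictions. For each restriction, the expectation of the $i$-th factor is at most

$$\exp\big(\lambda^2(g_i'-g_i)^2/2-\lambda\alpha(g_i+g_i')\big)\le1,$$

because $(g_i'-g_i)^2\le L(g_i+g_i')$. Thus $\mathbb Ee^{\lambda nW}\le M$, and Markov's inequality finishes the proof. $\square$

**Lemma 3.** *Let $\hat\nu$ be formed from $n$ rounds of the uniform design. Let $\mathcal F$ be a countable class of functions $f(x,j)\in[0,h]$ with at most $M$ restrictions to any $2n$ contexts. For $0<\eta\le1$, with probability at least $1-\delta'$,*

$$|\hat\nu(f)-\nu(f)|\le\eta\,\nu(f)+\frac{5(\kappa+s)h\log(4M/\delta')}{\eta n}\qquad\text{for all }f\in\mathcal F.$$

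*Proof.* Put $\alpha=\eta/5$, $\Lambda=\log(4M/\delta')$ and $\bar\nu(f)=\frac1n\sum_{t,j}|r_{t,j}|f(x_t,j)$.

Condition on all contexts and rewards. In each round, apply Lemma 1 with $a_j=|r_j|f(x,j)$ and $\lambda=\pm\alpha/(\kappa h)$, noting that $v\le\kappa h\sum_ja_j$. Markov's inequality and a union bound over the restrictions give, with probability at least $1-\delta'/2$ and for all $f$,

$$|\hat\nu(f)-\bar\nu(f)|\le\alpha\bar\nu(f)+e_1,\qquad e_1=\frac{\kappa h\Lambda}{\alpha n}.$$

Lemma 2 with $L=sh$ gives, with probability at least $1-\delta'/2$ and for all $f$,

$$|\bar\nu(f)-\nu(f)|\le\alpha\big(\nu(f)+\bar\nu(f)\big)+e_2,\qquad e_2=\frac{sh\Lambda}{2\alpha n}.$$

As $\alpha\le1/3$, the second bound implies $\bar\nu(f)\le2\nu(f)+\frac32e_2$. Adding the two bounds yields $|\hat\nu(f)-\nu(f)|\le5\alpha\nu(f)+e_1+2e_2$, which is the claim. $\square$

### A.4 Proof for Reward-Weighted Noise

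We prove Proposition 3. Two properties of the gain hold for $\nu$ and for every $\hat\nu_k$. Gains telescope along a list, and concavity of $H$ gives

$$G(B\mid A)\le\sum_{\pi\in B}G(\pi\mid A). \tag{3}$$

**Step 1: the good event.** Condition on everything before pass $k$, so that $S_{k-1}$ is fixed. For $0\le a\le J$ and $1\le b\le J$, consider the functions

$$H(c_{S_{k-1}}+c_A+c_B)-H(c_{S_{k-1}}+c_A),\qquad |A|=a,\ |B|=b.$$

They take values in $[0,H(J)]$ and have at most $N^{a+b}$ restrictions. Apply Lemma 3 to each of these classes, and to the constant function $1$, with $\delta'=\delta/(2(R+1)(J+1)^2)$. Note that $\log(4N^{a+b}/\delta')\le(a+b)\Lambda_1$.

By the choice of $n_1$ and a union bound, the following holds with probability at least $1-\delta/2$. In every pass that is run, for all lists with $|A|,|B|\le J$,

$$\big|\hat G_k(B\mid S_{k-1}+A)-G(B\mid S_{k-1}+A)\big|\le\eta\,G(B\mid S_{k-1}+A)+\eta\theta(|A|+|B|). \tag{4}$$

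Moreover, $\hat\nu_0(1)\le(1+\eta)s+\eta\theta\le2s$. We work on this event.

**Step 2: pass 0 ends with a short list.** For any list $A$,

$$\sum_{\pi\in A}\hat G_0(\pi\mid A-\pi)=\hat\nu_0(\mathbf 1\{c_A>0\})\le2s.$$

Indeed, at a point with $c_A=c>0$, each of the $c$ policies containing it contributes $1/c$. Whenever no deletion is possible, it follows that $|A|\le2s/\theta$. So the list never has more than $J$ members, and it has at most $2s/\theta<J$ members when the pass ends.

The potential $\hat G_0(A\mid\emptyset)-\frac32\theta|A|$ starts at $0$ and never exceeds $2sH(J)$. Every insertion or deletion raises it by more than $\theta/2$. The pass therefore ends after at most $4sH(J)/\theta\le2JH(J)$ moves.

**Step 3: what a completed pass guarantees.** Suppose pass $k$ ends without aborting, so that $|A_k|<J$. Then $\hat G_k(\pi\mid S_k)\le\tau_k$ for every $\pi$. By (3), $\hat G_k(B\mid S_k)\le\tau_k|B|$ for every list $B$. Taking $A=A_k$ in (4) gives

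$$(1-\eta)\,G(B\mid S_k)\le(\tau_k+\eta\theta)|B|+\eta\theta|A_k|\qquad\text{for all }|B|\le J. \tag{5}$$

The overfitting term $\eta\theta|A_k|$ appears only once for the whole list $B$, and it involves only the policies added in the latest pass.

**Step 4: the lists halve.** Let $k<R$, and suppose pass $k$ has ended. Let $B$ consist of the first $b\le J$ insertions of pass $k+1$. Each insertion had empirical gain above $\tau_{k+1}$. Telescoping, then (4) with $A=\emptyset$, and then (5) give

$$\tau_{k+1}b\le\hat G_{k+1}(B\mid S_k)\le\frac{1+\eta}{1-\eta}\Big[(\tau_k+\eta\theta)b+\eta\theta|A_k|\Big]+\eta\theta b.$$

We have $\frac{1+\eta}{1-\eta}\le1+3\eta\le2$ and $\tau_k\le3\theta$. The right side is therefore at most

$$(\tau_k+12\eta\theta)b+2\eta\theta|A_k|.$$

Since $\tau_{k+1}=\tau_k+16\eta\theta$, we obtain $b\le|A_k|/2$.

An abort would require $b=\lfloor|A_k|/2\rfloor+1\le J$ insertions, which is impossible. So pass $k+1$ ends with $|A_{k+1}|\le|A_k|/2$.

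**Step 5: conclusion.** By induction, $|A_R|\le2^{-R}|A_0|<1$, so $A_R$ is empty. Also,

$$|S|\le2|A_0|\le4s/\theta\le4\kappa.$$

Apply (5) with $k=R$ and $B=\{\pi\}$ to get

$$G(\pi\mid S)\le\frac{3+\eta}{1-\eta}\,\theta\le4\theta.$$

By (2), $V_{p^S}(\pi)\le5\kappa\cdot4\theta=20\kappa\theta$.

It remains to count resources. We have $J\le2\kappa+1$, so $R$ and $H(J)$ are $O(\log(2\kappa))$. Also $(\kappa+s)/\theta\le\kappa/\varepsilon+\kappa\le2\kappa/\varepsilon$. These give the stated bound on the number of rounds, $(R+1)n_1$.

Pass 0 makes at most $2JH(J)+1$ oracle calls, and the later passes together make at most $J+R$. The abort rules ensure that these counts also hold outside the good event. $\square$

### A.5 Proof of Theorem 1

Condition on a list $S$ as in Proposition 3. Write $p=p^S$, $n=n_2$ and $\Lambda=\Lambda_2$. By (1), $1/p_j\le5\kappa$. Define

$$\bar U(\pi)=\frac1n\sum_t\sum_{j\in\pi(x_t)}r_{t,j},\qquad \bar V(\pi)=\frac1n\sum_t\sum_{j\in\pi(x_t)}\frac{|r_{t,j}|}{p_j(x_t)}.$$

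We use five one-sided bounds. Each holds for all $\pi$ simultaneously with probability at least $1-\delta/10$.

Let $\lambda=\varepsilon/(400\kappa\theta)$, which is at most $1/(5\kappa)$. Conditioning on the contexts and rewards, Lemma 1 and a union bound give

$$|\hat U(\pi)-\bar U(\pi)|\le\lambda\bar V(\pi)+\frac{\Lambda}{\lambda n}\le\lambda\bar V(\pi)+\frac\varepsilon8.$$

Lemma 2 with $\alpha=1/3$ and $L=5\kappa\beta$ gives $\bar V(\pi)\le2V_p(\pi)+12\kappa\beta\Lambda/n$. Since $V_p(\pi)\le20\kappa\theta$, $\varepsilon\le\theta$ and $\beta\ge1$,

$$\lambda\bar V(\pi)\le\frac{\varepsilon}{10}+\frac{\beta\Lambda}{n}\le\frac\varepsilon8.$$

Finally, apply Lemma 2 to the functions $\beta+\sum_{j\in\pi(x)}r_j\in[0,2\beta]$, with $\alpha=\varepsilon/(32\beta)$:

$$|\bar U(\pi)-U(\pi)|\le\frac\varepsilon8+\frac{32\beta^2\Lambda}{\varepsilon n}\le\frac\varepsilon8+\frac{\varepsilon}{100}.$$

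Together these give $\sup_\pi|\hat U(\pi)-U(\pi)|\le\varepsilon/2$, so the output is $\varepsilon$-optimal. Including Proposition 3, the total failure probability is at most $\delta$.

Because $\kappa\theta\le s+\kappa\varepsilon$, we have $n_2=O\big(((s+\beta^2)/\varepsilon^2+\kappa/\varepsilon)\log(N/\delta)\big)$. Adding the rounds of Proposition 3 gives the stated total, in $R+2$ batches. Outside the oracle, the algorithm only evaluates the returned policies on the observed contexts and computes sums, which takes polynomial time. $\square$

### A.6 Proof of Theorem 2

We use two constructions that share an Assouad-type reduction.

**The reduction.** Fix $k\ge2$ disjoint slates $D_1,\dots,D_k$, and put $D_0=\emptyset$. The context is uniform on $[q]$, where $q=\lfloor\log_kN\rfloor$. The class consists of all $k^q$ maps from $[q]$ to $\{D_1,\dots,D_k\}$. In both constructions $k\le N$, so $q\ge\log N/(2\log k)$.

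Instances are indexed by $v\in\{0,\dots,k\}^q$. Let $P_v$ be the law of the $n$-round interaction and the output. Put $o_x=|\hat\pi(x)\cap D_{v_x}|/m$. In both constructions, for $v\in[k]^q$,

$$\max_{\pi\in\Pi}U(\pi)-U(\hat\pi)\ge\frac{16\varepsilon}{q}\sum_x(1-o_x). \tag{6}$$

For an $(\varepsilon,1/8)$-PAC learner, it follows that $\mathbb E_v\frac1q\sum_x(1-o_x)\le\frac1{16}+\frac18$. Thus the average of $\mathbb E_vo_x$ over $x\in[q]$ and $v\in[k]^q$ is at least $13/16$.

Let $v^x$ be $v$ with coordinate $x$ set to $0$. The law $P_{v^x}$ does not depend on $v_x$, and the slates are disjoint. So the average of $\mathbb E_{v^x}|\hat\pi(x)\cap D_{v_x}|/m$ is at most $1/k\le1/2$.

The average total variation distance between $P_{v^x}$ and $P_v$ is therefore at least $5/16$. By Pinsker's and Jensen's inequalities,

$$\operatorname*{avg}_{x,\,v}\ \mathrm{KL}(P_{v^x}\,\|\,P_v)\ge\frac{25}{128}. \tag{7}$$

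**The terms $s/\varepsilon^2$ and $\kappa/\varepsilon$.** Take $k=\lfloor\kappa\rfloor$, $\rho=s/(16K)$ and $\Delta=16\varepsilon/m$. Partition $[K]$ into $\lfloor s\rfloor$ cells, each of size at most $4K/s$.

At context $x$, independently in each cell, at most one action receives reward $1$ and the others receive $0$. Action $j$ is the rewarded one with probability $\rho+\Delta\mathbf 1\{j\in D_{v_x}\}$. Within a cell, these probabilities sum to at most $\frac14+16\varepsilon\le\frac12$. So the instance is well defined, $\|r\|_1\le s$, and (6) holds with equality.

Consider a round with context $x$, and a cell in which the learner plays $g$ actions of $D_{v_x}$. The learner sees which played action in the cell was rewarded, or that none was. The latter outcome has probability at least $1/2$. Bounding KL by $\chi^2$, the cell contributes at most

$$\frac{g\Delta^2}{\rho+\Delta}+2g^2\Delta^2\le\frac{2g\Delta^2}{\rho+\Delta},$$

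where we used $g(\rho+\Delta)\le1/2$. Rounds with other contexts contribute nothing.

The expected number of actions played at context $x$ is $mn/q$. Under $P_{v^x}$, averaging over $v_x$, at most $mn/(qk)$ of them lie in $D_{v_x}$. The chain rule and (7) give

$$n\ge\frac{25}{256}\,qk\,\frac{\rho+\Delta}{m\Delta^2}\ge\frac{25}{256}\,q\Big(\frac{s}{8192\,\varepsilon^2}+\frac{\kappa}{32\,\varepsilon}\Big),$$

where the last step uses $k\ge\kappa/2$.

**The term $\beta^2/\varepsilon^2$.** Take $k=2$ and $\gamma=8\varepsilon/\beta\le1/8$. At context $x$, one of $D_1,D_2$ is selected at random. Each of its actions receives reward $\beta/m$, and all other actions receive $0$. The slate $D_{v_x}$ is selected with probability $\frac12+\gamma$, and the selection is uniform if $v_x=0$.

Then $\|r\|_1=\beta\le s$. For $v_x\ne0$, the mean reward of an action in $D_{v_x}$ exceeds that of any action outside it by at least $16\varepsilon/m$, so (6) holds.

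Even if the whole reward vector is revealed, a round with context $x$ contributes at most $\gamma^2/(\frac14-\gamma^2)\le5\gamma^2$ to the divergence. By (7), $25/128\le5\gamma^2n/q$, so $n\ge q\beta^2/(1700\,\varepsilon^2)$.

Choosing the construction with the larger bound gives at least half the sum of the two bounds, which proves the theorem. $\square$
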